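# The Approximability of Sparsity-Constrained Optimization under a Stable Restricted Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sparsity-constrained optimization usually assume uniform bounds on the curvature of the cost along sparse directions. If these bounds have ratio $\kappa$, greedy selection achieves a fraction $\Omega(1/\kappa)$ of the best possible decrease in cost. The Stable Restricted Hessian (SRH) condition of Bahmani, Raj and Boufounos asks only that the ratio be at most $\mu$ at each point separately. In this paper we show that this relaxation has an exponential price, and we determine the exponent. With polynomially many queries and $ts$ nonzero entries, the optimal approximation ratio against the best $s$-sparse vector is
$$\exp\big(-m\pm O(1+m^{3/4})\big),\qquad m=\frac{\mu}{2}\ln\Big(1+\frac1t\Big),$$
provided that the order of the SRH is a large enough multiple of $s$. For $t=1$ the ratio is $2^{-\mu/2+o(\mu)}$. The impossibility result is unconditional and holds for smooth, strongly convex costs. The matching algorithm uses only gradients and minimization over a support. We also show that $O(\mu s)$ nonzero entries suffice to remove the loss entirely.

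## 1 Introduction

In feature selection one looks for a few variables that reduce a loss as much as possible. Often no sparse model explains the data, so there is no true parameter to recover. The natural measure of success is then the decrease in the loss, relative to the decrease achieved by the best set of $s$ variables. Guarantees of this kind are known for costs with Restricted Strong Convexity and Smoothness (RSC and RSS); see Elenberg et al. (2018) and Axiotis and Sviridenko (2021).

Bahmani et al. (2013) analyzed their Gradient Support Pursuit (GraSP) algorithm under the weaker SRH condition. This condition lets the scale of the curvature vary from point to point. They bounded the distance to the sparse optimum when the SRH constant of order $4s$ is at most $(1+\sqrt3)/2$. They also noted that the resulting bounds on the objective value might not be sharp, and left that analysis aside.

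This paper determines how good an objective-value guarantee the SRH can support. We construct a convex cost on which GraSP, its variants, and every other method with polynomially many queries obtain only an exponentially small fraction of the optimal decrease. We then give an algorithm that attains the same exponent on every cost with the SRH. Its analysis rests on a comparison between vector martingales and geometric Brownian motion, in which curvatures are only ever compared at the same point.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $H_f$ for the Hessian of $f$, and $v|_I$ for the vector $v$ with its entries outside $I\subseteq[p]$ set to zero. The vectors supported on $I$ form the subspace $\mathbb R^I$. The minimizer of $f$ over $\mathbb R^I$ is $x^I$.

**Paper Outline.** Earlier work is reviewed in §2. The problem, the algorithms and the theorems are stated in §3. The hard cost function is constructed and analyzed in §4, and §5 concludes. The guarantees for the two algorithms are proved in Appendices A and B.

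## 2 Background

### 2.1 Uniform Curvature Bounds

Let $\kappa$ be the ratio of the RSS and RSC constants at the relevant sparsity level. Extending work of Das and Kempe (2011), Elenberg et al. (2018) showed that $ts$ greedy steps achieve a fraction $1-e^{-t/\kappa}$ of the best $s$-sparse decrease.

One can also ask how many nonzero entries are needed to match the best $s$-sparse value to any accuracy. Shalev-Shwartz et al. (2010) and Jain et al. (2014) obtained $O(\kappa^2s)$, and Axiotis and Sviridenko (2021) improved this to $O(\kappa s)$. Lin et al. (2026) ruled out $O(\kappa^{1-\gamma}s)$ in polynomial time for every fixed $\gamma>0$, assuming a form of the Small-Set Expansion Hypothesis.

The SRH constant satisfies $\mu\le\kappa$, but $\kappa$ cannot be bounded in terms of $\mu$. The guarantees above therefore do not apply under the SRH. For quadratic costs the uniform and pointwise conditions coincide, so quadratic instances cannot separate them.

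### 2.2 Beyond Uniform Bounds

Convex functions whose Hessians have pointwise bounded condition number have been studied as potentials of quasiconformal maps (Kovalev and Maldonado, 2005). The angle inequality in our Proposition 5 is the $\delta$-monotonicity property studied by Kovalev (2007). We are not aware of earlier approximation ratios for sparse minimization over this class.

Several of our tools have well-known sources. Hiding a random subset from an oracle is standard in submodular optimization (e.g., Feige et al., 2011). An all-ones linear term, paired with an indicator direction of low curvature, also appears in the quadratic instances of Lin et al. (2026).

Our first algorithm combines Maurey's sampling (Pisier, 1981) with exponentiated gradient updates (Kivinen and Warmuth, 1997). Proposition 3 adapts the method of proof of the volatility comparison theorems of Hajek (1985) and El Karoui et al. (1998). Our second algorithm borrows an idea of Axiotis and Sviridenko (2021): when progress stalls, sample a coordinate that is likely to lie in the optimal support.

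## 3 Problem Formulation and the Algorithms

For a cost $f:\mathbb R^p\to\mathbb R$ let
$$x^\star\in\arg\min_{\|x\|_0\le s}f(x),\qquad \Gamma=f(0)-f(x^\star).$$
Fix $t\ge1$. An algorithm *achieves ratio* $\rho\in(0,1]$ if it outputs a $ts$-sparse vector $\hat x$ that satisfies $f(0)-f(\hat x)\ge\rho\Gamma$ with probability at least $1/2$.

Algorithms may be randomized and adaptive. They access $f$ through two kinds of queries.

1. A *local query* at any $x\in\mathbb R^p$ returns $f(x)$ and all derivatives of $f$ that exist at $x$.
2. A *minimization query* specifies a linear subspace and a vector $c$. It returns the minimizer of $f+\langle c,\cdot\rangle$ over that subspace, if there is a unique one.

An iteration of GraSP makes one query of each kind.

### 3.1 Algorithm Description

The first algorithm draws a random support, minimizes over it, and uses the resulting gradient to update the sampling probabilities.

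> **Algorithm 1.** Input: $s,t,\mu$ and a number of rounds $R$.
>
> Let $g=\nabla f(0)$ and let $J$ index its $\lfloor ts\rfloor$ largest entries in magnitude. Record $x^J$, and return it if $g=0$. Put $Y=2e^{\pi\sqrt\mu}\|g|_J\|$, $N=ts-s^{2/3}$ and $a=0\in\mathbb R^p$. Repeat $R$ times:
>
> 1. **Weigh:** $q_i=-\sinh(a_i)/\sum_l\cosh(a_l)$.
> 2. **Sample:** put each $i$ in $V$ independently with probability $\gamma_i=\min(1,N|q_i|)$.
> 3. **Minimize:** if $|V|\le ts$, record $x^V$ and set $y=\nabla f(x^V)$. Otherwise set $y=0$.
> 4. **Update:** $a\leftarrow a+\sqrt{2\ln(2p)/R}\;y/Y$.
>
> Output the recorded vector of least cost.

The second algorithm is meant for larger supports.

> **Algorithm 2.** Input: $s,\mu$.
>
> Put $b=\lceil200\mu\rceil s$ and $V=\emptyset$. Repeat $2b$ times:
>
> 1. **Minimize:** compute $g=\nabla f(x^V)$, and return $x^V$ if $g=0$. Let $J$ index the $b$ largest entries of $g$ in magnitude. Put $G=\|g|_J\|$ and $v=-g|_J/G$.
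> 2. **Probe:** record the minimizer $x'$ of $f+\frac G2\langle v,\cdot\rangle$ over $\mathbb R^V+\mathbb Rv$. Let $J'$ index the $b$ largest entries of $g'=\nabla f(x')$ in magnitude.
> 3. **Sample:** add to $V$ an index from $J$ drawn with probability proportional to $g_i^2$, and an index from $J'$ drawn with probability proportional to $(g_i')^2$.
>
> Output the recorded vector of least cost.

### 3.2 Conditions on the Cost

**Definition 1** (Bahmani et al., 2013). Let $f$ be twice continuously differentiable. For a $k$-sparse $x$, let $A_k(x)$ and $B_k(x)$ be the largest and smallest values of $d^{\mathrm T}H_f(x)d$ over unit vectors $d$ with $|\mathrm{supp}(x)\cup\mathrm{supp}(d)|\le k$. The function has the *SRH of order $k$ with constant $\mu$* if $1\le A_k(x)/B_k(x)\le\mu$ at all such $x$.

Let $\mathcal F(\mu,k)$ consist of these functions that also satisfy $\inf_xB_k(x)>0$. The analysis of GraSP makes the same assumption. The value of the infimum enters none of our bounds.

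Call a $C^2$ function on a Euclidean space *$\mu$-conditioned* if it is strongly convex and its Hessian has condition number at most $\mu$ at every point. If $f\in\mathcal F(\mu,k)$, its restriction to $\mathbb R^I$ is $\mu$-conditioned whenever $|I|\le k$. A $\mu$-conditioned function on $\mathbb R^p$ belongs to $\mathcal F(\mu,k)$ for every $k$.

### 3.3 Main Theorems

Throughout, $m=\frac\mu2\ln(1+1/t)$.

**Theorem 1.** *There is an absolute constant $m_0$ such that, whenever $m\ge m_0$, the following holds for some $c=c(\mu,t)>0$. Let $p\ge s$, and consider any algorithm that makes at most $n$ queries and outputs a $ts$-sparse vector $\hat x$. There is an infinitely differentiable, $\mu$-conditioned $f$ on $\mathbb R^p$ for which*
$$\Pr\Big\{f(0)-f(\hat x)\ge e^{-m+11\sqrt m}\,\Gamma\Big\}\le(n+1)\Big(\frac{s}{cp}\Big)^{cs}.$$

**Theorem 2.** *Let $\mu,t\ge1$ and $w\ge t+2$, and put*
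$$m'=\frac\mu2\ln\Big(1+\frac1t+\frac1{w-t-1}\Big).$$
*There are integers $s_0,C_1,C_2$, depending only on $\mu,t,w$, with the following property. For $s\ge s_0$, the best of $C_2$ independent runs of Algorithm 1 with $R=\lceil C_1s\ln(2p)\rceil$ achieves ratio*
$$\exp\big(-m'-20(1+m')^{3/4}\big)$$
*on $\mathcal F(\mu,ws)$.*

Let $\rho^\star(\mu,t,w)$ be the supremum of the ratios achievable on $\mathcal F(\mu,ws)$, for all $s$ and $p$, with a number of queries bounded by a polynomial in $p$. The polynomial may depend on $\mu,t,w$ but not on $s$.

**Corollary 1.** *If $w\ge1+t(2+m^{1/4})$, then, with an absolute implied constant,*
$$\ln\frac1{\rho^\star(\mu,t,w)}=m\pm O(1+m^{3/4}).$$

*Proof.* Since $(\ln2)/t\le\ln(1+1/t)\le1/t$, we have
$$2m\le\mu/t\le3m.\tag{1}$$
Hence $m'-m\le\mu/(2(w-t-1))\le\frac32m^{3/4}$. Theorem 2, with exhaustive search when $s<s_0$, gives one inequality. For the other, apply Theorem 1 with $cs$ larger than the degree of the polynomial and let $p\to\infty$. If $m<m_0$, use $\rho^\star\le1$ instead. ∎

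A ratio bounded away from zero therefore requires $\Omega(\mu s)$ nonzero entries. That many are enough for ratio one.

**Theorem 3.** *Let $b=\lceil200\mu\rceil s$ and $f\in\mathcal F(\mu,7b)$. Algorithm 2 makes at most $8b$ queries and outputs a $5b$-sparse vector $\hat x$. With probability at least $1/2$ it satisfies $f(\hat x)\le f(x^\star)$.*

**Remark 1.** Theorem 3 replaces the uniform condition number in the $O(\kappa s)$ bound of §2.1 by the pointwise one. Theorem 1 shows that the same replacement in the ratio $1-e^{-t/\kappa}$ is false by an exponential factor, for every algorithm with polynomially many queries.

**Remark 2.** Bahmani et al. (2013) also introduced the Stable Restricted Linearization (SRL). It places the Bregman divergence at $x$, for all admissible increments $d$, between $\beta_k(x)\|d\|^2$ and $\alpha_k(x)\|d\|^2$, where $\alpha_k(x)\le\mu\beta_k(x)$. Letting $\|d\|\to\infty$ in a $k$-dimensional coordinate subspace containing $x$ gives $\beta_k(x)\le\alpha_k(0)$ and $\beta_k(0)\le\alpha_k(x)$. Hence $\sup\alpha_k/\inf\beta_k\le\mu^3$. Unlike the SRH, the SRL is thus a uniform condition.

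## 4 Example: A Convex Cost That Hides Its Sparse Minimum

This section proves Theorem 1. The cost is a nearly conical function minus a linear term. In typical sparse directions it can barely decrease. In one hidden direction it keeps decreasing over an exponentially long distance.

Put
$$\varepsilon=\sqrt{t/\mu},\quad \nu=\frac\varepsilon t,\quad\theta=1-\nu,\quad\beta=\frac{1+10\varepsilon}{\mu},\quad r=\Big(1+\frac{1-4\varepsilon}{t}\Big)^{1/(2\beta)}.$$
By (1), a large $m_0$ makes $\varepsilon$ smaller than any prescribed absolute constant. In particular $\beta\le2\varepsilon^2$ and $\beta/\nu=(1+10\varepsilon)\varepsilon\le1/6$.

Let $0<\eta\le\nu/4$ be a small number, to be chosen in terms of $\mu$ and $t$. Take an even $C^\infty$ function $\omega$ that vanishes on $[-\eta,\eta]$, has $0\le\omega''\le2$ everywhere, and has $\omega''=2$ outside $[-2\eta,2\eta]$. For $|v|\le1$,
$$v^2-4\eta\le\omega(v)\le v^2,\qquad\omega'(v)=2v+O(\eta),\qquad\omega'(v)-v\omega''(v)=O(\eta).\tag{2}$$

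For a set $S\subseteq[p]$ of size $s$ let $u=\mathbf 1_S/\sqrt s$. We also regard $u$ as a vector in $\mathbb R^{p+1}$ with zeroth coordinate $0$. For $X=(x_0,x)\in\mathbb R^{p+1}$ with $\|X\|\ge1$ define
$$Q(X)=\|X\|^{2+2\beta}-\theta x_0^2-\theta\|X\|^2\,\omega\Big(\frac{\langle u,X\rangle}{\|X\|}\Big).$$
By (2), $Q(X)\ge\nu\|X\|^{2+2\beta}$. The cost is
$$f_S(x)=\sqrt{t\,Q(1,x)}-\frac1{\sqrt s}\sum_{i=1}^px_i+\frac{\|x\|^2}{2r^2}.$$
Let $f_0$ be the same function with $u$ replaced by $0$.

### 4.1 Verifying the SRH

**Lemma 1.** *If $\eta$ is small enough in terms of $\mu$ and $t$, then $f_S$ and $f_0$ are $\mu$-conditioned.*

*Proof.* Restricting to a hyperplane and adding a positive multiple of the identity do not increase the condition number. It therefore suffices to bound the condition number of the Hessian of $\Phi=\sqrt Q$ on $\|X\|\ge1$. The computation also covers $u=0$.

Put
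$$e=X/\|X\|,\qquad v=\langle u,e\rangle,\qquad a=\|X\|^{2\beta},\qquad\theta'=\theta/a\le\theta.$$
With $e_0$ the zeroth basis vector, let
$$\Pi=e_0e_0^{\mathrm T}+uu^{\mathrm T},\qquad K=(1+\beta)I-\theta'\Pi,\qquad h=1-\theta'\|\Pi e\|^2.$$
Then $K\succeq\nu I$, $h\ge\nu$ and $e^{\mathrm T}Ke=h+\beta$.

The function $\|X\|^2\omega(v)$ has gradient $\|X\|\big((2\omega-v\omega')e+\omega'u\big)$ and Hessian
$$(2\omega-v\omega')I+\omega''uu^{\mathrm T}+(\omega'-v\omega'')(eu^{\mathrm T}+ue^{\mathrm T}-v\,ee^{\mathrm T}).$$
By (2), these equal $\|X\|(2vu+O(\eta))$ and $\omega''uu^{\mathrm T}+O(\eta)$. The identity $\Phi H_\Phi=\frac12H_Q-\nabla Q\nabla Q^{\mathrm T}/(4Q)$ now gives
$$\frac\Phi aH_\Phi=P+\theta'\Big(1-\frac{\omega''}2\Big)uu^{\mathrm T}+O(\eta/\nu^2),\tag{3}$$
where the error is in operator norm and
$$P=K+2\beta(1+\beta)ee^{\mathrm T}-\frac{Kee^{\mathrm T}K}{h}.$$
The second term of (3) is positive semidefinite, and its sum with $K$ is at most $(1+\beta)I$. So the largest eigenvalue in (3) is at most $(1+\beta)(1+2\beta)+O(\eta/\nu^2)$.

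For the smallest eigenvalue, write an arbitrary vector as $d=\alpha e+d'$ with $e^{\mathrm T}Kd'=0$, and put $z=\langle e,d'\rangle$. Then
$$\begin{aligned}
d^{\mathrm T}Pd&=d'^{\mathrm T}Kd'-\beta\Big(1+\frac\beta h\Big)\alpha^2+2\beta(1+\beta)(\alpha+z)^2\\
&\ge\nu\|d'\|^2-\frac{\beta^2}\nu\alpha^2+\beta\big(2(\alpha+z)^2-\alpha^2\big).
\end{aligned}$$
We use the three inequalities
$$\begin{gathered}
2(\alpha+z)^2-\alpha^2\ge\|d\|^2-2|\alpha|\|d'\|-\|d'\|^2,\\
2\beta|\alpha|\|d'\|\le\frac\nu2\|d'\|^2+\frac{2\beta^2}\nu\alpha^2,\qquad\alpha^2\le2\|d\|^2+2\|d'\|^2.
\end{gathered}$$
They yield
$$d^{\mathrm T}Pd\ge\beta\Big(1-\frac{6\beta}\nu\Big)\|d\|^2+\Big(\frac\nu2-\beta-\frac{6\beta^2}\nu\Big)\|d'\|^2.$$
The last coefficient is positive because $\beta\le\nu/6$. As $\eta\to0$, the resulting bound on the condition number tends to
$$\frac{(1+\beta)(1+2\beta)}{\beta(1-6\beta/\nu)}=\mu\big(1-4\varepsilon+O(\varepsilon^2)\big)<\mu.$$
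All estimates are uniform in $X$, $s$ and $p$. ∎

### 4.2 Bounding the Approximation Ratio

Call $x$ *blind* if $|\langle u,x\rangle|<\eta\sqrt{1+\|x\|^2}$. The blind points form an open set on which $f_S=f_0$.

**Lemma 2.** *Every blind $ts$-sparse $x$ satisfies $f_S(0)-f_S(x)<1$. In contrast, $\Gamma\ge e^{m-11\sqrt m}$.*

*Proof.* At a blind point, $Q(1,x)\ge\|x\|^2$. If $x$ is $ts$-sparse, then $\sum_ix_i/\sqrt s\le\sqrt t\|x\|$, and so $f_S(x)\ge0$. Since $f_S(0)=\sqrt\varepsilon<1$, the first claim follows.

Now take $x=\ell u$ with $\ell=\sqrt{r^2-1}\ge r-1$. By (2),
$$Q(1,x)\le r^2(r^{2\beta}-\theta+4\eta)\le r^2(1-2\varepsilon)/t.$$
Thus $f_S(x)\le(1-\varepsilon)r-(r-1)+\frac12$, and $\Gamma\ge\varepsilon r-2$. Concavity of the logarithm and (1) give
$$\ln r\ge\frac{1-4\varepsilon}{1+10\varepsilon}\,m\ge(1-14\varepsilon)m\ge m-10\sqrt m.$$
As $\varepsilon\ge(3m)^{-1/2}$, the second claim holds once $m_0$ is large. ∎

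***Proof of Theorem 1.*** Let $c=\eta^4/(16e)$. We may assume $s\le cp$, since otherwise the bound is trivial. Choose $S$ uniformly at random.

The origin is always blind. For a fixed $x\ne0$, let $I=\{i:|x_i|>\eta\|x\|/(2\sqrt s)\}$. Then $|I|\le4s/\eta^2$ and
$$|\langle u,x\rangle|\le\Big(\frac\eta2+\sqrt{|S\cap I|/s}\Big)\|x\|.$$
So $x$ is blind unless $|S\cap I|\ge j:=\lceil\eta^2s/4\rceil$. That event has probability at most
$$\binom sj\Big(\frac{|I|}p\Big)^j\le\Big(\frac{16es}{\eta^4p}\Big)^j\le\Big(\frac s{cp}\Big)^{cs}.$$

Fix the random choices of the algorithm and run it on $f_0$. Collect the arguments of its local queries, the answers to its minimization queries, and its output. These are at most $n+1$ points, none of which depends on $S$.

If all of them are blind, the run on $f_S$ is identical. This is clear for local queries. The answer to a minimization query for $f_0$ is a local minimizer of the corresponding problem for $f_S$, and so by Lemma 1 it is the unique minimizer.

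In that case the output is blind, and Lemma 2 shows that its decrease is less than $e^{-m+11\sqrt m}\Gamma$. A union bound proves the stated inequality on average over $S$. It therefore holds for some $S$. ∎

## 5 Discussion and Conclusion

Pointwise and uniform curvature conditions support very different guarantees on the objective value. Under either one, a number of nonzero entries linear in the condition number suffices to match the best $s$-sparse vector. With fewer entries, a ratio of order $t/\kappa$ remains achievable under uniform bounds. Under the SRH the optimal ratio is $(t/(t+1))^{\mu/2}$, up to lower-order terms in the exponent.

Some questions remain. At the order $4s$ used for GraSP, and with $t=1$, our theorems place the optimal ratio between $(2/5)^{\mu/2+o(\mu)}$ and $(1/2)^{\mu/2-o(\mu)}$. We have not determined the base at that fixed order.

Our results also count queries. The algorithms assume exact restricted minimization, as GraSP does, and the constants in Theorem 2 grow quickly with $\mu$. The lower bound does not apply to methods that can inspect a formula for the cost.

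## Appendix A. Iteration Analysis for Algorithm 1

Propositions 1–4 concern a $\mu$-conditioned function $f$ on a Euclidean space $E$, with Hessian $H$. They are used to prove Lemmas 3 and 4. These lemmas give an inequality for a single round, Lemma 5, from which Theorem 2 follows.

**Proposition 1.** *If $\|z\|\ge\sqrt\mu\,\|y\|$, then $f(x+y)+f(x-y)\le f(x+z)+f(x-z)$.*

*Proof.* Let $F(a,b)=f\big(x-z+a(z+y)+b(z-y)\big)$. Then $\partial_a\partial_bF=z^{\mathrm T}Hz-y^{\mathrm T}Hy\ge0$. Integrate over $[0,1]^2$. ∎

**Proposition 2.** *Suppose that $f(0)=0$, $f(z_0)=-1$ and $\langle\nabla f(z_0),z_0\rangle=0$. Let $z_1,\dots,z_n$ satisfy $\|z_{j+1}-z_j\|\le\|z_j\|/\sqrt\mu$ for $0\le j<n$. Then*
$$f(2^{-n}z_n)\le n+\langle\nabla f(z_0),2^{-n}z_n\rangle.$$

*Proof.* The function $\varphi(z)=f(z)+1-\langle\nabla f(z_0),z\rangle$ is nonnegative and $\mu$-conditioned. It satisfies $\varphi(z_0)=0$ and $\varphi(0)=1$. Apply Proposition 1 to $\varphi$ with $x=z=2^{-j-1}z_j$ and $y=2^{-j-1}(z_{j+1}-z_j)$. Dropping the nonnegative term $\varphi(x-y)$ gives
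$$\varphi(2^{-j-1}z_{j+1})\le\varphi(2^{-j}z_j)+1.$$
Hence $\varphi(2^{-n}z_n)\le n$. ∎

The next inequality is the source of the exponent. For a vector martingale $X$, let $\langle X\rangle$ be the sum of the quadratic variations of its coordinates.

**Proposition 3.** *Suppose that $f(0)=0$, and let $M,\Delta>0$. Let $X$ be a bounded continuous martingale in $E\setminus\{0\}$, with $X_0$ deterministic, such that almost surely*
$$\mu\int_0^\infty\frac{d\langle X\rangle_u}{\|X_u\|^2}\le2M.$$
*Put $\Lambda=e^{M+\Delta}$. Then, for some $0\le\vartheta\le e^{-\Delta^2/(4M)}$,*
$$\Lambda\,\mathbb Ef(X_\infty/\Lambda)\le(1-\vartheta)f(X_0)+\vartheta\,\mathbb Ef(X_\infty).$$

*Proof.* Let $G_v=\exp(B_v-v/2)$ for a standard Brownian motion $B$, and let $\tau$ be the first time at which $G=\Lambda$. Put
$$Z_v=G_{v\wedge\tau}/\Lambda\in(0,1],\qquad\vartheta=\Lambda\Pr\{\tau\le2M\},\qquad U(v,x)=\mathbb Ef(Z_vx).$$
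For $a>0$, Doob's inequality applied to $G^{1+a}$ gives
$$\vartheta\le\Lambda^{-a}e^{a(1+a)M}=e^{-a\Delta+a^2M}.$$
The choice $a=\Delta/(2M)$ proves the bound on $\vartheta$.

Itô's formula and differentiation under the expectation give
$$\partial_vU=\tfrac12\mathbb E\big[Z_v^2\,x^{\mathrm T}H(Z_vx)x;\ \tau>v\big]\ge0,$$
$$\nabla_x^2U=\mathbb E\big[Z_v^2H(Z_vx);\ \tau>v\big]+\Pr\{\tau\le v\}H(x).$$
Both are continuous, because $Z$ is bounded and $\tau$ has no atoms. At every point $z$ we have $H(z)\preceq\mu\,\frac{x^{\mathrm T}H(z)x}{\|x\|^2}I$. Therefore, for $v\le2M$,
$$\nabla_x^2U(v,x)-\frac\vartheta\Lambda H(x)\preceq\frac{2\mu\,\partial_vU(v,x)}{\|x\|^2}\,I.\tag{4}$$

Let $v_u=2M-\mu\int_0^ud\langle X\rangle/\|X\|^2$. By Itô's formula and (4), the process $U(v_u,X_u)-\frac\vartheta\Lambda f(X_u)$ has nonpositive drift. It is bounded, so it is a supermartingale. Since $U(v,x)\ge U(0,x)=f(x/\Lambda)$, we obtain
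$$\mathbb Ef(X_\infty/\Lambda)-\frac\vartheta\Lambda\mathbb Ef(X_\infty)\le U(2M,X_0)-\frac\vartheta\Lambda f(X_0)=\mathbb E\big[f(Z_{2M}X_0);\ \tau>2M\big].$$
Convexity gives $f(Z_{2M}X_0)\le Z_{2M}f(X_0)$. Optional stopping gives $\mathbb E[Z_{2M};\tau>2M]=(1-\vartheta)/\Lambda$. The result follows. ∎

**Proposition 4.** *If $\dim E\ge2$ and $f(x)\le f(0)$, then $\|\nabla f(x)\|\le e^{\pi\sqrt\mu}\|\nabla f(0)\|$.*

*Proof.* Assume $\nabla f(x)\ne0$, and restrict $f$ to a two-dimensional subspace containing $x$ and $\nabla f(x)$. This preserves $\|\nabla f(x)\|$ and does not increase $\|\nabla f(0)\|$.

The level set $\{f=f(0)\}$ is now a closed convex curve. Let $\tau$ be its unit tangent and let $n=\nabla f/\|\nabla f\|$. Its curvature is $\tau^{\mathrm T}H\tau/\|\nabla f\|$, and the arclength derivative of $\ln\|\nabla f\|$ is $n^{\mathrm T}H\tau/\|\nabla f\|$. By the Cauchy–Schwarz inequality, $|n^{\mathrm T}H\tau|\le\sqrt\mu\,\tau^{\mathrm T}H\tau$.

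The total variation of $\ln\|\nabla f\|$ around the curve is thus at most $2\pi\sqrt\mu$. So the claimed bound holds on the curve. The ray from $x$ in the direction $\nabla f(x)$ meets the curve, and the directional derivative does not decrease along this ray. The bound therefore holds at $x$. ∎

We now fix $f\in\mathcal F(\mu,ws)$ and let $S=\mathrm{supp}(x^\star)$. If $\Gamma=0$ or $f(x^J)\le f(x^\star)$, there is nothing to prove, so we exclude these cases.

The supports drawn by the algorithm are unaffected by adding a constant to $f$, or by rescaling $f$ or its argument. We may therefore assume
$$f(0)=0,\qquad f(x^\star)=-1,\qquad\|x^\star\|=1.$$
Note that $\langle\nabla f(x^\star),x^\star\rangle=0$, because $x^\star$ minimizes $f$ over $\mathbb R^S$.

Below, $C$ and the implied constants depend only on $\mu,t,w$. The notation $o(1)$ refers to $s\to\infty$, uniformly in $f$, $p$ and the round. We assume $s\ge2$.

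**Lemma 3.** *We have $Y\le C$. In every round, $\|y|_I\|\le Y$ for all sets $I$ of size $s$.*

*Proof.* Let $z=g|_J/\|g|_J\|$ and $n_0=\lceil\pi\sqrt\mu\rceil$. Each of $\pm z$ can be reached from $x^\star$ by $n_0$ steps of length at most $1/\sqrt\mu$ on the unit sphere of $\mathbb R^{S\cup J}$. Proposition 2 gives
$$f(2^{-n_0}z)+f(-2^{-n_0}z)\le2n_0.$$
The first term is at least $2^{-n_0}\|g|_J\|$ by convexity. The second is at least $f(x^J)>-1$. Hence $\|g|_J\|\le(2n_0+1)2^{n_0}$.

For the second claim we may assume $|V|\le ts$. Apply Proposition 4 on $\mathbb R^{V\cup I}$, and use $\|g|_{V\cup I}\|\le\sqrt2\|g|_J\|$. ∎

Fix a round and condition on the past, so that $q$ is fixed and $\|q\|_1\le1$. For the analysis, we generate $V$ in two stages. Put
$$L=\frac{w-1}t>1,\qquad\sigma^2=\frac L{t(L-1)}=\frac1t+\frac1{w-t-1}\le2.$$
First include each $i$ in a set $W$ independently with probability $\min(1,L\gamma_i)$. Then keep each $i\in W$ in $V$ independently with probability $r_i=\max(\gamma_i,1/L)$. The product of these two probabilities is $\gamma_i$, as required.

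Since $\sum_i\gamma_i\le N$, Chebyshev's inequality shows that the events $\{|V|\le ts\}$ and $\mathcal A=\{|W|\le(w-1)s\}$ have probability $1-o(1)$. On $\mathcal A$, the restriction of $f$ to $\mathbb R^{S\cup W}$ is $\mu$-conditioned.

Define
$$c_i=\frac{\sqrt s}N\,\mathrm{sign}(q_i)\,\frac{1-\gamma_i}{1-r_i},\qquad\xi_i=c_i\,(\mathbf 1_{i\in V}-r_i)\,\mathbf 1_{i\in W},$$
with $c_i=0$ when $\gamma_i=1$. Because $(1-\gamma_i)/(1-r_i)\le L/(L-1)$, we have $|c_i|\le C/\sqrt s$. For $i\notin V$,
$$\mathbb E[\xi_i\mid V]=-c_ir_i\cdot\frac{(\gamma_i/r_i)(1-r_i)}{1-\gamma_i}=-\sqrt s\,q_i.$$
The vector $y$ is a function of $V$ and vanishes on $V$. Consequently,
$$\mathbb E\langle y,\xi\rangle=-\mathbb E\langle y,\sqrt s\,q\rangle.\tag{5}$$

**Lemma 4.** *There are a number $\rho_0\ge4\exp(-m'-20(1+m')^{3/4})$, depending only on $\mu,t,w$, and a random vector $\Xi\in\mathbb R^{S\cup W}$ with $\|\Xi\|\le4$, such that $\Pr\{\Xi\ne x^\star+\xi\}=o(1)$ and*
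$$\mathbb E[f(\rho_0\Xi)\mid W]\le-\rho_0/2\quad\text{on }\mathcal A.$$

*Proof.* We realize the second stage as a continuous martingale $\zeta$ that starts at $0$. Visit the indices $i\in W$ with $c_i\ne0$ in turn. In coordinate $i$, run a standard Brownian motion until it hits $c_i(1-r_i)$ or $-c_ir_i$. The first outcome has probability $r_i$, and in that case we put $i$ in $V$. Thus $\zeta_\infty=\xi$.

The visit to $i$ has mean duration $c_i^2r_i(1-r_i)$. By Brownian scaling, its duration has second moment $O(c_i^4)$. The total duration $D$ is a sum of independent terms, one for each $i\in[p]$. Averaging also over $W$,
$$\mathbb ED=\frac s{N^2}\sum_{\gamma_i<1}\gamma_i\frac{(1-\gamma_i)^2}{1-r_i}\le\frac sN\cdot\frac L{L-1}=\sigma^2+o(1),\qquad\mathrm{Var}\,D=O(1/s).$$
The martingales
$$\langle\zeta_u,x^\star\rangle\qquad\text{and}\qquad\|\zeta_u\|^2-(u\wedge D)$$
have second moments at most $\max_ic_i^2$ and $4\max_ic_i^2\,\mathbb ED$, respectively. Both bounds are $O(1/s)$.

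Fix $0<\delta\le\min(1/4,\sigma^2)$. Stop $\zeta$ as soon as $u\wedge D$ reaches $\sigma^2+\delta$, or one of these two martingales reaches $\delta$ in absolute value. By the inequalities of Chebyshev and Doob, this happens with probability $o(1)$. Let $\tilde\zeta$ be the stopped process, and put $\Xi=x^\star+\tilde\zeta_\infty$.

While the process is running, $d\langle\tilde\zeta\rangle_u=du$ and $\|x^\star+\tilde\zeta_u\|^2\ge1+u-3\delta$. If $\delta$ is small enough in terms of $\mu,t,w$, it follows that
$$\mu\int\frac{d\langle\tilde\zeta\rangle_u}{\|x^\star+\tilde\zeta_u\|^2}\le\mu\int_0^{\sigma^2+\delta}\frac{du}{1+u-3\delta}\le2M,\qquad M:=m'+1.$$

Moreover, $\|\tilde\zeta_\infty\|\le2\sigma$, so $\|\Xi\|\le4$. Every point of the segment $[x^\star,\Xi]$ has inner product at least $1/2$ with $x^\star$, and hence norm at least $1/2$.

Condition on $W$, and suppose that $\mathcal A$ holds. Proposition 2 applies to the division of this segment into $n=\lceil4\sigma\sqrt\mu\rceil$ equal steps. Its linear term has mean zero, because $\mathbb E[\Xi\mid W]=x^\star$. So the martingale $X=2^{-n}(x^\star+\tilde\zeta)$ satisfies
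$$\mathbb E[f(X_\infty)\mid W]\le n.$$
Convexity gives $f(X_0)\le-2^{-n}$.

Apply Proposition 3 with $\Delta=\sqrt{12Mn}$, so that $\vartheta\le e^{-3n}\le2^{-n}/(4n)$. It yields
$$\Lambda\,\mathbb E[f(X_\infty/\Lambda)\mid W]\le-\tfrac34\,2^{-n}+\tfrac14\,2^{-n}.$$
This is the claim with $\rho_0=2^{-n}/\Lambda$.

It remains to estimate $\rho_0$. Since $\sigma^2\le2$, we have $\sigma^2\le2\ln(1+\sigma^2)$. Hence $\mu\sigma^2\le4m'$ and $n\le9\sqrt M$. Therefore
$$\ln(4/\rho_0)=M+\sqrt{12Mn}+n\ln2+\ln4\le m'+20M^{3/4}.\qquad∎$$

Call the round *successful* if $|V|\le ts$ and $f(x^V)\le-\rho_0/4$.

**Lemma 5** (One Round). *If the round is successful with probability $\psi$, then*
$$\mathbb E\langle y,\sqrt s\,q-x^\star\rangle\ge\tfrac14-C\sqrt{\psi+o(1)}.$$

*Proof.* Let $\mathcal G$ be the event that $\mathcal A$ holds, $|V|\le ts$, $\Xi=x^\star+\xi$, and the round is unsuccessful. Then $\Pr(\mathcal G^c)\le\psi+o(1)$.

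On $\mathcal G$, use the tangent plane at $x^V$ within $\mathbb R^{S\cup W}$. Since $\langle y,x^V\rangle=0$, it gives
$$f(\rho_0\Xi)/\rho_0\ge-\tfrac14+\langle y,x^\star+\xi\rangle.$$
On $\mathcal A\setminus\mathcal G$, the tangent plane at $0$ and Lemma 3 give $f(\rho_0\Xi)/\rho_0\ge\langle g,\Xi\rangle\ge-C$. Comparing these bounds with Lemma 4, we obtain
$$\mathbb E[\langle y,x^\star+\xi\rangle;\ \mathcal G]\le-\tfrac14+C\Pr(\mathcal G^c).$$

Split $W$ into blocks of size at most $s$. Lemma 3 and $|c_i|\le C/\sqrt s$ then give
$$|\langle y,x^\star+\xi\rangle|\le C(1+|W|/s).$$
The right side has bounded second moment. By the Cauchy–Schwarz inequality, the event $\mathcal G^c$ contributes at most $C\sqrt{\Pr(\mathcal G^c)}$ to $\mathbb E\langle y,x^\star+\xi\rangle$. Now apply (5). ∎

***Proof of Theorem 2.*** We use the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $K$ experts, losses in $[-1,1]$ and step size $\sqrt{2\ln K/R}$, the regret after $R$ rounds is at most $\sqrt{2R\ln K}$.

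Take as experts the $2p$ signed basis vectors, with losses $\pm y_i/Y$. These losses lie in $[-1,1]$ by Lemma 3, and the weighted mean of the experts is $q$. Since $\|x^\star\|_1\le\sqrt s$,
$$\frac1R\sum_{j=1}^R\langle y^{(j)},\sqrt s\,q^{(j)}-x^\star\rangle\le Y\sqrt{\frac{2s\ln(2p)}R}\le\frac18$$
when $C_1$ is large enough.

Take expectations, and apply Lemma 5 and Jensen's inequality. If $\bar\psi$ is the average over the rounds of the probability of success, we get
$$C\sqrt{\bar\psi+o(1)}\ge\tfrac18.$$
For $s\ge s_0$, it follows that $\bar\psi\ge c_1$ for some $c_1=c_1(\mu,t,w)>0$. Thus a run contains a successful round with probability at least $c_1$.

Among $C_2=\lceil1/c_1\rceil$ independent runs, there is a successful round with probability at least $1-e^{-1}$. The vector recorded in that round has decrease at least $\rho_0/4$, which proves the theorem. ∎

## Appendix B. Iteration Analysis for Algorithm 2

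Proposition 5 gives an angle inequality. Lemma 6 uses it to show that, in a round that fails, one of the two gradients has substantial weight on $S=\mathrm{supp}(x^\star)$.

**Proposition 5.** *If $F$ is $\mu$-conditioned, then*
$$\|\nabla F(z)-\nabla F(z')\|\,\|z-z'\|\le\sqrt\mu\,\langle\nabla F(z)-\nabla F(z'),z-z'\rangle.$$

*Proof.* With $d=z-z'$, the difference of the gradients is $\bar Hd$, where $\bar H$ is the average Hessian on the segment. The largest eigenvalue is convex and the smallest is concave, so $\bar H$ has condition number at most $\mu$. Multiply the inequalities
$$\|\bar Hd\|^2\le\lambda_{\max}(\bar H)\,d^{\mathrm T}\bar Hd,\qquad\|d\|^2\le d^{\mathrm T}\bar Hd/\lambda_{\min}(\bar H).\qquad∎$$

**Lemma 6.** *If $f(x')>f(x^\star)$ in some round, then*
$$\|g|_S\|\ge\frac{\|g|_J\|}{10\sqrt\mu}\qquad\text{or}\qquad\|g'|_S\|\ge\frac{\|g'|_{J'}\|}{10\sqrt\mu}.$$

*Proof.* Let $U=(S\cup J\cup J')\setminus V$, so that $|U\cup V|\le7b$. For $z\in\mathbb R^U$ define
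$$F(z)=\min_{x\in\mathbb R^V}f(x+z).$$
By the implicit function theorem, $F$ is $C^2$, and its Hessian is a Schur complement of the Hessian of $f$ on $\mathbb R^{U\cup V}$. The inverse of a Schur complement is a principal submatrix of the inverse. Hence $F$ is $\mu$-conditioned.

Both $g$ and $g'$ vanish on $V$. Write $x'|_U=rv$. Then
$$\nabla F(0)=g|_U,\qquad\nabla F(rv)=g'|_U,\qquad\langle g,v\rangle=-G,\qquad\langle g',v\rangle=-G/2.$$
By convexity, $r>0$ and $f(x')=F(rv)\le F(0)-rG/2$.

Suppose that $\|g|_S\|<G/(10\sqrt\mu)$. Let $z$ minimize $F$ over $\mathbb R^{S\setminus V}$, and put $\ell=\|z\|$. Then $\langle\nabla F(z),z\rangle=0$, and
$$F(0)-\|g|_S\|\ell\le F(z)\le f(x^\star)<F(0)-rG/2.$$
It follows that $0<r<\ell/(5\sqrt\mu)$.

Proposition 5 for the pair $(z,0)$ gives
$$\|\nabla F(z)-g|_U\|\le\sqrt\mu\,\|g|_S\|\le G/10.$$
Put $d=\nabla F(z)-g'|_U$. Taking the inner product with $v$ shows that $\|d\|\ge2G/5$. Since $\|g|_{J'}\|\le G$, we obtain
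$$\|g'|_{J'}\|\le\|d\|+\tfrac{11}{10}G\le4\|d\|.$$

Proposition 5 for the pair $(z,rv)$ gives
$$\|d\|(\ell-r)\le\sqrt\mu\,\big(\|g'|_S\|\,\ell+r\|d\|\big).$$
Therefore $\sqrt\mu\,\|g'|_S\|\ge\frac35\|d\|\ge\frac3{20}\|g'|_{J'}\|$. ∎

***Proof of Theorem 3.*** Each round makes four queries. Since $|V|\le4b$ throughout, the output is $5b$-sparse.

If $g=0$ in some round, convexity on $\mathbb R^{V\cup S}$ gives $f(x^V)\le f(x^\star)$. Call a round successful in this case, and also when $f(x')\le f(x^\star)$. Success is determined before the sampling step.

By the choice of $J$,
$$\|g|_{S\setminus J}\|^2\le\frac sb\|g|_J\|^2\le\frac{\|g|_J\|^2}{200\mu},$$
and the same holds for $g'$ and $J'$. By Lemma 6, an unsuccessful round therefore draws an element of $S$ with conditional probability at least
$$\frac1{100\mu}-\frac1{200\mu}\ge\frac sb.$$
This element is not already in $V$, because both gradients vanish there.

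Let $K\le2b$ be the number of rounds before the first success. At most $s$ elements of $S$ can be added to $V$, so $(s/b)\,\mathbb EK\le s$. Markov's inequality gives $\Pr\{K=2b\}\le1/2$. ∎
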